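\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Holonomic Systems That Pass the Linear Test for Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elamvazhuthi showed that a driftless control system with an invertible sub-Laplacian is approximately controllable, and proposed the spectral gap as a degree of controllability. We show how far this is from exact controllability. On a bounded convex domain of dimension $d\geq3$, every compact inverse of a sub-Laplacian is an operator norm limit of the inverses belonging to smooth two-input systems whose reachable sets all have dimension at most two. If the given system has $k$ inputs, $2\leq k<d$, it can be approximated in this way with the same number of inputs, the same speed bound, and reachable sets of dimension at most $k$. On the unit ball, for systems of speed at most one, a gap larger than $(d-1)(d+2)/d$ forces a reachable set of full measure, and this constant is optimal for $d\geq3$. In the plane any positive gap suffices.

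The main tool is the monotone expander of Bourgain and Yehudayoff. We realize it as the holonomy of a small cell, and insert many thin copies of the cell into a foliation.
\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\Rd$ is bounded, open and convex. A \emph{system} with $m$ inputs is a family $g=(g_1,\dots,g_m)$ of smooth, globally Lipschitz vector fields on $\Rd$, which we regard as the columns of a matrix. Its trajectories are the solutions of
\begin{equation}\label{eq:sys}
\dot\gamma(t)=\sum_{i=1}^m u_i(t)g_i(\gamma(t)),\qquad \gamma(t)\in\Omega,\qquad u\in L^2(0,1;\R^m).
\end{equation}
The reachable set $\Reach_g(x)$ consists of the endpoints of the trajectories that start at $x$. With $X_i=g_i\cdot\nabla$, the \emph{sub-Laplacian} is $\Delta_g=-\sum_iX_i^*X_i$, taken with its natural boundary condition (see Section \ref{sec:not}). Its \emph{spectral gap} $\lambda(g)$ is the largest $\lambda\geq0$ for which
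\[
\lambda\int_\Omega f^2\,dx\leq\sum_{i=1}^m\int_\Omega|X_if|^2\,dx
\]
holds on the space $L^2_\perp(\Omega)$ of functions of mean zero. Thus $\Delta_g$ has a bounded inverse on $L^2_\perp(\Omega)$ exactly when $\lambda(g)>0$. On suitable domains, bracket generation is a sufficient condition for this \cite{E24,E26}. In the other direction, Elamvazhuthi proved the following.

\begin{theorem}\label{thm:known}
\textbf{(\cite[Theorems 1.3 and 3.2]{E24} The linear test)}
If $\lambda(g)>0$, then for every open ball $B\subset\Omega$ the set $\bigcup_{x\in B}\Reach_g(x)$ has full measure in $\Omega$.
\end{theorem}

It is proposed in \cite{E24} to read $\Delta_g$ as a nonlinear controllability Gramian and $\lambda(g)$ as a degree of controllability. The obstacle to exact controllability mentioned there is the irrational winding of the torus. That system has gap zero, however, so it fails the test. This leaves open whether a gap, a large gap, or an accurate computation of the whole operator $\Delta_g^{-1}$ allows the ball in Theorem \ref{thm:known} to be replaced by a point. We answer these questions.

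\subsection{Approximation by holonomic systems}

Put $A_g=gg^T$. The \emph{speed} of $g$ is the supremum over $\Omega$ of the operator norm of $g(x)$, so the speed is at most one when $A_g\leq I$ on $\Omega$. We call a system with $k<d$ inputs \emph{holonomic} if each of its reachable sets lies in a connected immersed submanifold of dimension at most $k$. All reachable sets of such a system have measure zero.

\begin{theorem}\label{thm:main}
\textbf{(Main result: approximation by holonomic systems)}
Let $2\leq k<d$, and let $g$ be a system, with any number of inputs, such that
\begin{equation}\label{eq:cond}
A_g\leq I\quad\text{and}\quad\tr A_g\leq k\qquad\text{on }\Omega.
\end{equation}
Then there are holonomic systems $v^n$, with $k$ inputs and speed at most one, with the following properties.
\begin{enumerate}
\item[(a)] $\lambda(v^n)\to\lambda(g)$.
\item[(b)] If $\Delta_g$ has compact resolvent, then $(I-\Delta_{v^n})^{-1}\to(I-\Delta_g)^{-1}$ in operator norm on $L^2(\Omega)$. If moreover $\lambda(g)>0$, then $\Delta_{v^n}^{-1}\to\Delta_g^{-1}$ in operator norm on $L^2_\perp(\Omega)$.
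\item[(c)] If $g$ has $k$ inputs, then $v^n\to g$ in $L^p(\Omega)$ for every $p<\infty$.
\end{enumerate}
Conversely, if the resolvent of $\Delta_g$ is a strong limit of resolvents of sub-Laplacians of systems with $k$ inputs and speed at most one, then \eqref{eq:cond} holds.
\end{theorem}

Condition \eqref{eq:cond} is automatic for a system with $k$ inputs and speed at most one. Any system satisfies it with $k=2$ after multiplication by a constant. The resolvent is compact, for instance, when $g$ is bracket generating and $\Omega$ is an $\epsilon$--$\delta$ domain for the control metric, by subellipticity and the extension theorem of \cite{GN}. This is the setting of \cite[Theorem 1.1]{E24}.

So for $d\geq3$, every operator norm neighborhood of a compact $\Delta_g^{-1}$ contains the inverse sub-Laplacian of a holonomic system. No finite accuracy in the eigenvalues and eigenfunctions below a fixed energy separates the two. For example, the Neumann Laplacian, which belongs to the fully actuated system $\dot\gamma=u$, is a norm resolvent limit of sub-Laplacians of two-input systems whose reachable sets lie in surfaces. Speed $\sqrt{d/2}$ suffices for this, and no smaller bound does.

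The closest earlier result that we know is an example of Kordyukov \cite{K}. On the closed manifold obtained by suspending a suitable dense subgroup of a compact Lie group, the leafwise Laplacian has $0$ as a simple isolated eigenvalue. It is therefore known that a gap can coexist with a foliation. That example depends on the fundamental group of the manifold. Theorem \ref{thm:main} works in a convex set, already with three states and two inputs, and it prescribes the entire inverse up to an arbitrarily small error.

\subsection{The spectral gap as a degree of controllability}

The gap is quadratic in $g$, so its size has meaning only under a speed bound. On the ball we can then say exactly what a large gap certifies.

\begin{theorem}\label{thm:ball}
\textbf{(Sharp threshold)}
Let $\Omega$ be the unit ball of $\Rd$, $d\geq3$, and consider systems of speed at most one.
\begin{enumerate}
\item[(a)] Let $2\leq k<d$. Every system with $k$ inputs has $\lambda(g)\leq k(d+2)/d$. Holonomic systems with $k$ inputs come arbitrarily close to this value.
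\item[(b)] If a system with any number of inputs has $\lambda(g)>(d-1)(d+2)/d$, then one of its reachable sets has full measure. The constant cannot be lowered.
\end{enumerate}
\end{theorem}

In the unit ball of $\R^3$, no two-input system of speed at most one has a gap above $10/3$, while systems that connect almost no pair of points have gaps as close to $10/3$ as one likes. The upper bound comes from testing with linear functions, as in Cui, Tong and Zahm \cite{CTZ}, who optimize the gap over diffusion matrices under an integrated trace constraint. The new point is that holonomic systems approach the bound.

The restrictions $k\geq2$ and $d\geq3$ are necessary.

\begin{theorem}\label{thm:low}
\textbf{(One input or two states)}
Let $d\geq2$. If $g(x)$ has rank at most one for every $x\in\Omega$, then $\lambda(g)=0$. If $d=2$ and $\lambda(g)>0$, then some reachable set has full measure.
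\end{theorem}

The first assertion is a version of the familiar fact that ergodic actions of amenable groups on nonatomic spaces have almost invariant sets; see \cite{Schmidt}. We give a direct proof.

\section{Notation and Background}\label{sec:not}

We write $\|f\|_E$ for the norm of $L^2(E)$, $\|f\|=\|f\|_\Omega$, and $\Var_E(f)=\min_{c\in\R}\|f-c\|_E^2$. As in \cite{E24}, $WH^1_g(\Omega)$ is the space of $f\in L^2(\Omega)$ whose distributional derivatives $X_if$ lie in $L^2(\Omega)$. The operator $-\Delta_g$ is the self-adjoint operator of the closed form $\sigma_g(f)=\sum_i\|X_if\|^2$ on this space. For a bounded measurable field $A$ of nonnegative symmetric matrices we set
\[
\sigma_A(f)=\int_\Omega A\nabla f\cdot\nabla f\,dx,\qquad
\lambda(A)=\inf\Big\{\frac{\sigma_A(f)}{\Var_\Omega(f)}: f\in H^1(\Omega)\text{ nonconstant}\Big\}.
\]
The following form of Friedrichs' lemma \cite{F} shows that $\lambda(g)=\lambda(A_g)$.

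\begin{lemma}\label{lem:dense}
$C^\infty(\bar\Omega)$ is dense in $WH^1_g(\Omega)$.
\end{lemma}
\begin{proof}
Take $\eta\in C_c^\infty(\Omega)$ with integral one. For small $t>0$ let $P_t$ be the integral operator with kernel $K_t(x,x')=t^{-d}\eta\big((x'-(1-t)x)/t\big)$. By convexity, $K_t(x,\cdot)\in C_c^\infty(\Omega)$ for $x\in\bar\Omega$. The function $P_tf$ is smooth on $\bar\Omega$ and tends to $f$ in $L^2(\Omega)$ as $t\to0$. The commutator $X_iP_t-P_tX_i$ has kernel
\[
\big(g_i(x')-(1-t)g_i(x)\big)\cdot\nabla_{x'}K_t+(\dv g_i)(x')K_t .
\]
This kernel is $O(t^{-d})$ and is supported in $|x-x'|\leq Ct$, so the commutators are uniformly bounded on $L^2(\Omega)$. They tend to zero on $C_c^\infty(\Omega)$, hence strongly. Thus $X_iP_tf\to X_if$ for $f\in WH^1_g(\Omega)$.
\end{proof}

The one deep ingredient is the following theorem of Bourgain and Yehudayoff \cite{BY}. We use the formulation in \cite[Corollary G]{BISG}. The group $SL_2(\R)$ acts on $\R\cup\{\infty\}$ by M\"obius maps.

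\begin{theorem}\label{thm:BY}
\textbf{(\cite{BY,BISG} Monotone expanders)}
Let $J$ be a bounded open interval. Every neighborhood of the identity in $SL_2(\R)$ contains a finite set $\Gamma$ for which there is $\kappa>0$ with
\[
\Big|J\cap\bigcup_{\gamma\in\Gamma}\gamma E\Big|\geq(1+\kappa)|E|
\]
for all measurable $E\subset J$ such that $|E|\leq|J|/2$.
\end{theorem}

We need it as a Poincar\'e inequality. Write $Q_r=(-r,r)^q$, and let $e^{tV}$ denote the flow of a vector field $V$.

\begin{corollary}\label{cor:exp}
For every $q\geq1$ there are finitely many fields $W_j\in C_c^\infty(Q_4;\R^q)$ and a constant $C$ such that, for all smooth $F$,
\[
\Var_{Q_3}(F)\leq C\sum_j\|F\circ e^{W_j}-F\|_{Q_3}^2 .
\]
\end{corollary}
\begin{proof}
Let $q=1$ and $J=(-3,3)$. If $\Gamma$ is close to the identity, each $\gamma^{-1}$ is the time-one map of a small quadratic vector field. After a cutoff we have $\gamma^{-1}=e^{W_\gamma}$ on $J$, with $W_\gamma$ supported in $(-4,4)$. We may assume that $0$ is a median of $F$ on $J$. Apply $\kappa|E|\leq\sum_\gamma|(J\cap\gamma E)\setminus E|$ to $E=J\cap\{F_\pm^2>t\}$ and integrate over $t>0$. This gives
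\[
\kappa\|F_\pm\|_J^2\leq\sum_\gamma\int_{J\cap\gamma J}|F_\pm^2\circ\gamma^{-1}-F_\pm^2|
\leq C\|F_\pm\|_J\sum_\gamma\|F\circ\gamma^{-1}-F\|_J ,
\]
which proves the case $q=1$. For $q>1$ use the fields $W_\gamma(z_l)\partial_{z_l}$, $1\leq l\leq q$, cut off in the other variables outside $[-3,3]$. The variance on a product is at most the sum of the integrated variances in the separate variables.
\end{proof}

We use two more standard facts. First, suppose that the trajectories $e^{tV}(x)$, with $x\in O$ and $0\leq t\leq T$, stay in a compact set $K$ near which $V$ is smooth. Integrating along them and changing variables gives, for smooth $u$,
\begin{equation}\label{eq:flow}
\|u\circ e^{TV}-u\|_O\leq C\|Vu\|_K .
\end{equation}
Second, by the disc theorem \cite[Chapter 8, Theorem 3.1]{H}, two orientation preserving embeddings of a closed $d$-ball into a connected open subset of $\Rd$ differ by a diffeomorphism with compact support in that subset.

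\section{Proof of the main result}

Fix $2\leq k<d$ and put $q=d-k$. We first build a cell in which derivatives along the leaves of a foliation control oscillation across them. We then insert many thin copies of it into a foliation with prescribed directions. The copies give an $H^1$ bound in the limit, and they are thin enough to change the energy very little.

\subsection{A mixing cell}

Use coordinates $(y,z)\in\R^k\times\R^q$, let $B_r=\{|y|<r\}$, and set
\[
N=B_2\times Q_6,\qquad N_0=B_1\times Q_5,\qquad Y=B_2\setminus\bar B_1 .
\]

\begin{lemma}\label{lem:cell}
There are smooth vector fields $M_1,\dots,M_k$ and compact sets $\Sigma\subset\Sigma'\subset N_0$ with the following properties. The fields vanish on $\Sigma$, are tangent to a smooth $k$-dimensional foliation off $\Sigma$, and satisfy $M_i=\partial_{y_i}$ off $\Sigma'$. For every $u\in C^\infty(\bar N)$ there is a smooth $\hat u$, equal to $u$ outside a compact subset of $N$, such that
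\begin{align}
\|\nabla_y\hat u\|_N&\leq C\|\nabla_yu\|_{N\setminus N_0},\label{eq:c1}\\
\Var_{Y\times Q_3}(\hat u)&\leq C\|Mu\|_N^2,\label{eq:c2}\\
\|u-\hat u\|_N^2&\leq C\|Mu\|_N^2+C\Var_N(\hat u).\label{eq:c3}
\end{align}
Here $Mu=(M_1u,\dots,M_ku)$, and $C$ depends only on $d$ and $k$.
\end{lemma}

\begin{proof}
\emph{The foliation.} Write $y=(y_1,y')$. For each field $W_j$ of Corollary \ref{cor:exp} choose a point $c_j\in\R^{k-1}$, and choose $b>0$, so that the balls $\{|y'-c_j|\leq2b\}$ are disjoint and lie in $\{|y'|<1/2\}$. Put $\ell_j=b^2-|y'-c_j|^2$. The lenses $\{|y_1|\leq\ell_j\}$ are disjoint compact subsets of $B_1$, with rims $S_j=\{y_1=\ell_j=0\}$.

Let $\beta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define $\omega_j=d\big(\beta(y_1/\ell_j)\big)$ where $\ell_j>0$, and $\omega_j=0$ elsewhere. This is a smooth closed one-form on $\R^k\setminus S_j$, supported in the $j$th lens. Its derivatives grow at most like powers of $1/\dist(y,S_j)$. Put
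\[
\Sigma=\Big(\bigcup_jS_j\Big)\times\bar Q_4,\qquad
V_i=\partial_{y_i}+\sum_j\omega_j(\partial_{y_i})\,W_j(z).
\]
Off $\Sigma$ the $V_i$ are smooth and independent. They commute, because the $\omega_j$ are closed and have disjoint supports. So they span a foliation.

\emph{The fields.} Near $S_j$ define
\[
Z=y_1\partial_{y_1}+\frac{\ell_j}{|\nabla\ell_j|^2}\nabla\ell_j\cdot\nabla_y .
\]
Then $Zy_1=y_1$ and $Z\ell_j=\ell_j$, so $\omega_j(Z)=0$ and $Z$ is tangent to the foliation. On $S_j$ we have $Z=0$ and $\dv Z=2$. Choose $\chi\in C_c^\infty(N_0)$ equal to $1$ near $\Sigma$, supported so close to $\Sigma$ that $Z$ is defined and tangent there, with $\dv Z\geq1$. Choose a smooth $\alpha\geq0$ that vanishes exactly on $\Sigma$, does so to infinite order, and equals $1$ outside a compact subset of $N_0$. Set
\[
M_2=(1-\chi)V_2+\chi Z,\qquad M_i=\alpha V_i\quad(i\neq2).
\]
These fields extend smoothly by zero to $\Sigma$ and have the stated geometric properties.

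\emph{The shell controls the cell.} We claim that
\begin{equation}\label{eq:shell}
\|u\|_N\leq C\|Mu\|_N+C\|u\|_{Y\times Q_6}.
\end{equation}
On $N\setminus\bar N_0$ this follows from the Poincar\'e inequality on the balls $B_2\times\{z\}$ with $z\notin\bar Q_5$. Next take a point of $\bar N_0\setminus\Sigma$. Follow $M_1$ forward if $y_1\geq0$ and backward if $y_1<0$. The trajectory moves away from the hyperplane $\{y_1=0\}$, which contains $\Sigma$, and it keeps $y'$ fixed and $z$ in $\bar Q_5$. It therefore reaches the open set $Y\times Q_6$ in finite time without leaving $N$. Nearby points do the same. By \eqref{eq:flow}, the right side of \eqref{eq:shell} controls $\|u\|_K$ for each compact $K\subset\bar N_0\setminus\Sigma$.

Finally, let $0\leq\psi\leq1$ be smooth, supported in $\{\chi=1\}$ and equal to $1$ near $\Sigma$. Integration by parts gives
\[
\|\psi u\|_N^2\leq\int_N(\dv Z)(\psi u)^2=-2\int_N\psi u\,Z(\psi u),
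\]
and hence the Hardy inequality $\|\psi u\|_N\leq2\|M_2u\|_N+2\|uZ\psi\|_N$. Both $Z\psi$ and $1-\psi$ vanish near $\Sigma$, so \eqref{eq:shell} follows.

\emph{The holonomy mixes the leaves.} Let $F(z)$ be the mean of $u(\cdot,z)$ over $Y$. Since $k\geq2$, the shell $Y$ is connected, and
\begin{equation}\label{eq:mean}
\|u-F\|_{Y\times Q_6}\leq C\|\nabla_yu\|_{Y\times Q_6}\leq C\|Mu\|_N .
\end{equation}
For $-3/2<y_1<-5/4$, $|y'-c_j|<b/2$ and $z\in Q_3$, the flow of $V_1$ for time $11/4$ sends
\[
(y_1,y',z)\longmapsto\big(y_1+11/4,\;y',\;e^{W_j}(z)\big).
\]
Both points lie in $Y\times Q_4$. The trajectories stay in a compact subset of $N\setminus\Sigma$, on which $V_1=M_1/\alpha$. By \eqref{eq:flow} and \eqref{eq:mean}, $\|F\circ e^{W_j}-F\|_{Q_3}\leq C\|Mu\|_N$. Corollary \ref{cor:exp} now gives
\begin{equation}\label{eq:mix}
\Var_{Q_3}(F)\leq C\|Mu\|_N^2 .
\end{equation}

\emph{The function $\hat u$.} Take $\xi=\xi_1(y)\xi_2(z)\in C_c^\infty(N)$ with $0\leq\xi\leq1$ and $\xi=1$ on $\bar N_0$. Put $\hat u=u-\xi(u-F)$. Then
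\[
\nabla_y\hat u=(1-\xi)\nabla_yu-(u-F)\nabla_y\xi ,
\]
and $\nabla_y\xi$ vanishes outside $Y\times Q_6$. So \eqref{eq:c1} follows from the first inequality in \eqref{eq:mean}. Since $|\hat u-F|\leq|u-F|$, \eqref{eq:c2} follows from \eqref{eq:mean} and \eqref{eq:mix}. For a constant $c$, apply \eqref{eq:shell} to $u-c$ and use $|u-\hat u|\leq|u-F|$ on $Y\times Q_6$. We get $\|u-c\|_N\leq C\|Mu\|_N+C\|\hat u-c\|_N$, which gives \eqref{eq:c3}.
\end{proof}

\subsection{A foliation with prescribed directions}

Assume $0\in\Omega$, write $x=(s,w)\in\R^{k-1}\times\R^{q+1}$, and let $L=\{w=0\}$. This subspace has codimension at least two. The half-spaces $\{w/|w|=\text{const}\}$ form a foliation $\mathcal F_0$ of $\Rd\setminus L$, with the orthonormal frame
\[
e^0=\big(\partial_{s_1},\dots,\partial_{s_{k-1}},\,|w|^{-1}w\cdot\nabla_w\big).
\]
We start from $\mathcal F_0$ because the radial field is tangent to it. This will prevent functions of bounded energy from concentrating at $\partial\Omega$.

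\begin{definition}
A \emph{simple frame} is a map $G:\Omega\to\R^{d\times k}$ which equals a constant matrix $G_j$ of norm at most one on each of finitely many disjoint closed balls $D_j\subset\Omega\setminus L$, and which vanishes outside $D=\bigcup_jD_j$.
\end{definition}

\begin{lemma}\label{lem:frame}
Let $G$ be a simple frame whose matrices $G_j$ have all $k$ singular values in $[\eps,1]$, where $\eps>0$. There is a smooth $k$-dimensional foliation $\mathcal F$ of $\Rd\setminus L$ with a smooth frame $e$ whose singular values lie in $[\eps,1]$, such that $e=G$ on $D$ and $e=e^0$ outside a compact set $K_0\subset\Omega\setminus L$.
\end{lemma}
\begin{proof}
Enlarge the $D_j$ slightly, first to closed balls $D_j'$ and then to open balls $D_j''$ with disjoint closures in $\Omega\setminus L$. An affine map followed by a foliation chart gives an embedding $\iota:D_j'\to D_j''$ that sends the planes parallel to the range of $G_j$ into leaves of $\mathcal F_0$. Reflecting one leaf coordinate and one transverse coordinate if necessary, we arrange that $D\iota\,G_j$ has the orientation of $e^0$ and that $\iota$ preserves orientation. By the disc theorem, $\iota$ extends to a diffeomorphism with compact support in $D_j''$.

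Pull back $\mathcal F_0$ and $e^0$ by these diffeomorphisms, and apply the Gram--Schmidt process to the frame. We obtain $\mathcal F$ and an orthonormal frame $e'$. On $D_j'$, polar decomposition gives $G_j=e'\,O(x)\,(G_j^TG_j)^{1/2}$ with $O(x)\in SO(k)$. Between $\partial D_j$ and $\partial D_j'$, deform $O$ smoothly to $I$. This is possible because a ball is contractible and $SO(k)$ is connected. In the same region interpolate the last factor to $I$ by convex combinations. This defines $e$.
\end{proof}

For small $h>0$ we make the frame smooth across $L$. Choose a smooth positive function $\mu(w)$ with $|w|\leq\mu(w)\leq\max(|w|,\sqrt h)$. In $\{|w|\leq\sqrt h\}$ replace the last field of $e$ by $\mu^{-1}w\cdot\nabla_w$. The result is a system $e^h$ of speed at most one that is tangent to $L$ and to $\mathcal F$.

\begin{lemma}\label{lem:tail}
For every small $\delta>0$ there are a compact set $K\subset\Omega\setminus L$ and a constant $C_\delta$ such that
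\[
\|u\|\leq C\delta\,\sigma_{e^h}(u)^{1/2}+C_\delta\|u\|_K
\]
for all $u\in H^1(\Omega)$ and all $h<\delta^2$. The constant $C$ depends only on $\Omega$.
\end{lemma}
\begin{proof}
We may take $u$ smooth. Let $\delta<1/2$ be so small that $K_0\subset(1-\delta)^2\Omega\cap\{|w|>\delta\}$. Outside $K_0$, the field $x\cdot\nabla=\sum_{i<k}s_ie^h_i+\mu e^h_k$ has bounded coefficients in the frame $e^h$. Integrating it from $(1-\delta)x$ to $x$, for $x\in\Omega\setminus(1-\delta)\Omega$, gives
\[
\|u\|\leq C\delta\,\sigma_{e^h}(u)^{1/2}+C\|u\|_{(1-\delta)\Omega}.
\]
Choose $\psi=\psi_1(s)\psi_2(w)\in C_c^\infty(\Omega\cap\{|w|<\delta\})$ with $0\leq\psi\leq1$, with $\psi_2=1$ near $0$, and with $\psi=1$ near $L\cap(1-\delta)\bar\Omega$. The field $w\cdot\nabla_w$ has divergence $q+1\geq2$, and $\mu\leq\delta$ on the support of $\psi$. Integration by parts gives
\[
\|\psi u\|\leq\|w\cdot\nabla_w(\psi u)\|\leq\delta\,\sigma_{e^h}(u)^{1/2}+\|u\,w\cdot\nabla_w\psi\|.
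\]
The function $w\cdot\nabla_w\psi$ and the restriction of $1-\psi$ to $(1-\delta)\bar\Omega$ are supported in a compact subset of $\Omega\setminus L$.
\end{proof}

\subsection{Inserting the cells}

In the next proposition it is essential that $C_\eps$ does not depend on $G$. The device of replacing a function inside small holes by an extension from outside is standard for perforated domains \cite{CSJP}.

\begin{proposition}\label{prop:core}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. For every simple frame $G$ there is a holonomic system $v$, with $k$ inputs and speed at most one, such that:
\begin{enumerate}
\item[(i)] $\|v-G\|_D\leq C\eps$, where $C$ depends only on $\Omega$;
\item[(ii)] every $f\in WH^1_v(\Omega)$ with $\sigma_v(f)\leq1$ is at $L^2$ distance less than $\eps$ from the set
\[
\mathcal S(G)=\big\{u\in H^1(\Omega):\ \|\nabla u\|\leq C_\eps,\ \ \|G^T\nabla u\|\leq1+\eps\big\}.
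\]
\end{enumerate}
\end{proposition}

\begin{proof}
Raise to $\eps$ all singular values of the $G_j$ that are smaller. This changes $G$ by at most $\eps$ in operator norm and can only increase $|G^T\nabla u|$. So we may assume that Lemma \ref{lem:frame} applies. We construct systems $v^h$ and show that $v=v^h$ works for small $h$. The construction uses a small number $\rho=\rho(\eps,d)\in(0,1/2)$, fixed in Step 5. Constants $C$ do not depend on $\eps,\rho,G,h$. Constants $C_\eps$ do not depend on $G,h$. How small $h$ must be does depend on $G$.

\medskip
\emph{Step 1. Placing the cells.} Let $U_h=\{x\in\Omega:\dist(x,L\cup\partial\Omega)>2\sqrt h\}$. For $p\in U_h$ there is a chart $\Phi_p(y,z)$, defined on the ball of radius $100d$, which sends $0$ to $p$, sends the planes $\{z=\text{const}\}$ into leaves of $\mathcal F$, and satisfies
\begin{equation}\label{eq:chart}
h^{-1}D\Phi_p=O_p+o(1),\qquad O_p\text{ a constant orthogonal matrix},
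\end{equation}
uniformly in $p$ as $h\to0$. Indeed, take a foliation chart with orthogonal differential at $0$ and rescale it by $h$. The error in \eqref{eq:chart} is $O(h)$ for $p$ in a compact neighborhood of $K_0$. Elsewhere $\mathcal F=\mathcal F_0$. The similarities that preserve $L$ also preserve $\mathcal F_0$ and act transitively on $\Rd\setminus L$, so there the error is $O(h/\dist(p,L))=O(\sqrt h)$. For small $h$ the images of the charts lie in $\Omega\cap\{|w|>\sqrt h\}$, where $e^h=e$.

Let $P$ be a maximal $h$-separated subset of $U_h$. For $p\in P$ we choose $y_p\in B_1$ and set
\[
\Theta_p(y,z)=\Phi_p(y_p+\rho y,z),\qquad N_p=\Theta_p(N)\subset\Phi_p(B_3\times Q_6)\subset B(p,10dh).
\]
The $y_p$ can be chosen one after another so that the sets $\bar N_p$ are disjoint. To see this, note that only a bounded number $n(d)$ of earlier points $p'$ satisfy $|p-p'|\leq20dh$. For each of them, the differential of $\Phi_p^{-1}\circ\Phi_{p'}$ on $B_3\times Q_6$ preserves $\R^k\times\{0\}$ and is within $o(1)$ of an orthogonal matrix. Hence its block $\partial y/\partial z$ is $o(1)$. The projection of $\Phi_p^{-1}(\bar N_{p'})$ to the $y$ variables therefore has diameter at most $5\rho$. So $y_p$ need only avoid $n(d)$ balls of radius $8\rho$, which is possible if $n(d)(8\rho)^k<1$.

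Write $\mathcal N_h=\bigcup_pN_p$. We have $|N_p|\leq C\rho^kh^d$, and the balls $B(p,h/2)\subset\Omega$ are disjoint. Thus, for every $\zeta$ continuous on $\bar\Omega$,
\begin{equation}\label{eq:thin}
\limsup_{h\to0}\|\zeta\|_{\mathcal N_h}\leq C\rho^{k/2}\|\zeta\|.
\end{equation}

\emph{Step 2. The system.} On $N$ write $e\circ\Theta_p=(D_y\Theta_p)T_p$. The $k\times k$ matrix field $T_p$ has singular values in $[\eps/(2\rho h),\,2/(\rho h)]$. Regard $M$ as a $d\times k$ matrix and put $\tau_0=\rho/(4\sup|M|)$, with the operator norm. Choose a smooth $\tau:N\to[\tau_0,1]$ equal to $\tau_0$ on $\Sigma'$ and to $1$ outside a compact subset of $N_0$. Define
\[
v^h\circ\Theta_p=\tau\,(D\Theta_p)\,M\,T_p\quad\text{on }N,\qquad v^h=e^h\quad\text{outside }\mathcal N_h .
\]
Then $v^h=e^h$ outside compact subsets of the sets $\Theta_p(N_0)$, so $v^h$ is smooth and globally Lipschitz. On $\Theta_p(\Sigma')$ its norm is at most one by the choice of $\tau_0$. On the rest of $N_p$ it is a multiple of $e$ by a factor at most one. So its speed is at most one.

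The fields of $v^h$ vanish on the sets $\Theta_p(\Sigma)$ and are tangent to $L$. On the complement of these closed sets they are tangent to a smooth $k$-dimensional foliation. By uniqueness for \eqref{eq:sys}, every reachable set is a point, or lies in $L$, or lies in a leaf. Thus $v^h$ is holonomic.

Given $f\in C^\infty(\bar\Omega)$, define $\hat f\in C^\infty(\bar\Omega)$ by applying Lemma \ref{lem:cell} to each $f\circ\Theta_p$, and by $\hat f=f$ outside $\mathcal N_h$. Write $Xf=(v^h)^T\nabla f$. On $N$ we have
\[
(Xf)\circ\Theta_p=\tau\,T_p^T\,M(f\circ\Theta_p),\qquad
(e^T\nabla f)\circ\Theta_p=T_p^T\,\nabla_y(f\circ\Theta_p).
\]
The Jacobian of $\Theta_p$ is $\rho^kh^d(1+o(1))$. So \eqref{eq:c1}--\eqref{eq:c3} become
\begin{align}
\|e^T\nabla\hat f\|_{N_p}&\leq(C/\eps)\|Xf\|_{N_p},\label{eq:d1}\\
\Var_{\Theta_p(Y\times Q_3)}(\hat f)&\leq C_\eps h^2\|Xf\|_{N_p}^2,\label{eq:d2}\\
\|f-\hat f\|_{N_p}^2&\leq C_\eps h^2\|Xf\|_{N_p}^2+C\Var_{N_p}(\hat f).\label{eq:d3}
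\end{align}
The constant in \eqref{eq:d1} does not depend on $\rho$, because the right side of \eqref{eq:c1} involves only the region where $v^h=e$.

\medskip
In Steps 3--5 we take any sequence $h\to0$ and any $f_h\in C^\infty(\bar\Omega)$ with $\|Xf_h\|\leq1$. We show that, after subtracting constants, a subsequence converges in $L^2(\Omega)$ to an element of $\mathcal S(G)$. By \eqref{eq:d1},
\begin{equation}\label{eq:energy}
\sigma_{e^h}(\hat f_h)^{1/2}\leq C/\eps .
\end{equation}

\emph{Step 3. Compactness in the interior.} For $u\in H^1(B_3)$ and $c\in\R$, the Poincar\'e inequality gives
\[
\|u-c\|_{B_3}\leq C_\eps\big(\|\nabla_yu\|_{B_3}+\|u-c\|_{y_p+\rho Y}\big).
\]
Apply this to $\hat f_h\circ\Phi_p(\cdot,z)$, with $c$ the optimal constant in \eqref{eq:d2}. Square and integrate over $z\in Q_3$. Since $B(p,2h)\subset\Phi_p(B_3\times Q_3)$, we obtain
\[
\Var_{B(p,2h)}(\hat f_h)\leq C_\eps h^2\Big(\|e^T\nabla\hat f_h\|^2_{B(p,10dh)}+\|Xf_h\|_{N_p}^2\Big).
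\]
The balls $B(p,10dh)$ have bounded overlap. By \eqref{eq:energy}, these variances therefore sum to at most $C_\eps h^2$. Let $u_h$ be the convolution of $\hat f_h$ with a standard mollifier supported in $B(0,h)$. The balls $B(p,h)$ cover $U_h$, so
\[
\|\nabla u_h\|_{U_h}\leq C_\eps,\qquad\|u_h-\hat f_h\|_{U_h}\leq C_\eps h .
\]
This fixes the constant in the definition of $\mathcal S(G)$.

The sets $U_h$ exhaust the connected set $\Omega\setminus L$. Subtract constants so that $u_h$ has mean zero on a fixed ball with closure in $\Omega\setminus L$. By the Poincar\'e and Rellich theorems, along a subsequence $\hat f_h\to f$ in $L^2_{\rm loc}(\Omega\setminus L)$, with $\|\nabla f\|_{\Omega\setminus L}\leq C_\eps$. Almost every line parallel to a coordinate axis misses $L$. Hence the truncations of $f$ belong to $H^1(\Omega)$. They are bounded there by the Poincar\'e inequality on $\Omega$. Thus $f\in H^1(\Omega)$ and $\|\nabla f\|\leq C_\eps$.

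\medskip
\emph{Step 4. Convergence on all of $\Omega$.} Apply Lemma \ref{lem:tail} to $\hat f_h-f$, whose energy is bounded by \eqref{eq:energy}. Let $h\to0$ and then $\delta\to0$. This gives $\hat f_h\to f$ in $L^2(\Omega)$. The sets $N_p$ are disjoint and have diameter $O(h)$. Approximating $f$ in $L^2$ by uniformly continuous functions, we see that $\sum_p\Var_{N_p}(\hat f_h)\to0$. By \eqref{eq:d3}, $\|f_h-\hat f_h\|\to0$. So $f_h\to f$ in $L^2(\Omega)$.

\medskip
\emph{Step 5. The energy of the limit.} Let $\zeta$ be a smooth $\R^k$-valued function with compact support in the interior of $D$, where $e=G$. Integration by parts shows that
\[
\int_\Omega\zeta\cdot G^T\nabla f=\lim_{h\to0}\int_\Omega\zeta\cdot e^T\nabla\hat f_h .
\]
Outside $\mathcal N_h$ the integrand on the right equals $\zeta\cdot Xf_h$. On $\mathcal N_h$ we use \eqref{eq:d1} and \eqref{eq:thin}. The limit is therefore at most $(1+C\rho^{k/2}/\eps)\|\zeta\|$. We fix $\rho$ so small that Step 1 applies and that $C\rho^{k/2}\leq\eps^2$, both here and in \eqref{eq:thin}. Then $\|G^T\nabla f\|\leq1+\eps$, so $f\in\mathcal S(G)$.

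\medskip
The set $\mathcal S(G)$ is invariant under adding constants. If (ii) failed for a sequence $h\to0$, Lemma \ref{lem:dense} would give smooth $f_h$ with $\|Xf_h\|\leq1$ at distance at least $\eps/2$ from $\mathcal S(G)$. This contradicts Steps 3--5. Finally, $v^h=G$ on $D\setminus\mathcal N_h$, so (i) follows for small $h$ from \eqref{eq:thin} with $\zeta=1$.
\end{proof}

\subsection{Lamination and passage to the limit}

Let $\mathcal K$ be the convex set of symmetric matrices with $0\leq A\leq I$ and $\tr A\leq k$. We reach all of $\mathcal K$ from matrices of rank at most $k$ by layering in directions in which no conductivity is lost. The idea goes back to Schulgasser's optimal polycrystal \cite{Schul}. For a matrix field $H$ on $\Rd$ put
\[
\|H\|_*=\|H\|_{H^{-1}(\Rd)}+\|\dv H\|_{H^{-1}(\Rd)}\leq C\|H\|_{\Rd}.
\]
Fields on $\Omega$ are extended by zero.

\begin{lemma}\label{lem:lam}
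Let $A:\Omega\to\mathcal K$ be measurable. There are simple frames $G^n$, whose balls cover $\Omega$ up to measure $o(1)$, such that $A_n=G^n(G^n)^T$ satisfies $\|A_n-A\|_*\to0$. If $A=A_g$ for a system $g$ with $k$ inputs, we can take $G^n\to g$ in $L^2(\Omega)$. In either case, if $f_n\rightharpoonup f$ in $H^1(\Omega)$, then
\begin{equation}\label{eq:lsc}
\sigma_A(f)\leq\liminf_n\sigma_{A_n}(f_n).
\end{equation}
\end{lemma}
\begin{proof}
By mollification and the Vitali covering theorem, every measurable $G:\Omega\to\R^{d\times k}$ of norm at most one is an $L^2$ limit of simple frames whose balls cover $\Omega$ up to measure $o(1)$. This proves the second assertion. For the first, it now suffices to show the following. If $A\in\mathcal K$ is constant and $E\subset\Omega$ is measurable, then $1_EA$ is a $\|\cdot\|_*$ limit of finitely valued fields that vanish off $E$ and whose values are orthogonal projections of rank at most $k$.

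We use induction on the number of eigenvalues of $A$ in $(0,1)$. If there are none, $A$ is such a projection. Otherwise diagonalize $A$ with these eigenvalues first. Put $H=\operatorname{diag}(1,-1,0,\dots,0)$ if there are at least two, and $H=\operatorname{diag}(1,0,\dots,0)$ if there is one. Move along the line $A+tH$ in each direction until one of these eigenvalues reaches $0$ or $1$, at times $t_-<0<t_+$. Both matrices $A+t_\pm H$ belong to $\mathcal K$: in the first case the trace is unchanged, and in the second it rises at most to the next integer.

Since $d\geq3$, there is a unit vector $\nu$ with $H\nu=0$. Let $\theta$ be a periodic function of mean zero with values $t_\pm$, and put $\theta_n(x)=\theta(n\nu\cdot x)$. For $\psi\in C_c^\infty(\Rd)$, the field $\psi\theta_nH$ and its divergence $\theta_nH\nabla\psi$ tend to zero weakly in $L^2$ and have fixed compact support. So $\|\psi\theta_nH\|_*\to0$. Approximating $1_E$ by $\psi$ in $L^2$ gives $\|1_E\theta_nH\|_*\to0$. The induction hypothesis applies on each of the two sets $E\cap\{\theta_n=t_\pm\}$, and this completes the induction.

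To prove \eqref{eq:lsc}, take $\zeta\in C_c^\infty(\Omega;\Rd)$. Then
\[
\sigma_{A_n}(f_n)\geq2\int_\Omega A_n\zeta\cdot\nabla f_n-\int_\Omega A_n\zeta\cdot\zeta .
\]
Writing $\zeta_j\partial_if_n=\partial_i(\zeta_jf_n)-f_n\partial_i\zeta_j$, we see that replacing $A_n$ by $A$ on the right costs at most $C_\zeta\|A_n-A\|_*(1+\|f_n\|_{H^1})$. Let $n\to\infty$, and then let $\zeta\to\nabla f$ in $L^2$.
\end{proof}

\begin{proposition}\label{prop:forms}
Let $A:\Omega\to\mathcal K$ be measurable. There are holonomic systems $v^n$, with $k$ inputs and speed at most one, and numbers $\delta_n\to0$, such that:
\begin{enumerate}
\item[(i)] $\sigma_{v^n}(f)\to\sigma_A(f)$ for every $f\in H^1(\Omega)$;
\item[(ii)] if $t>0$ and $\sigma_{v^n}(f)\leq t^2$, there is $\tilde f\in H^1(\Omega)$ with $\|f-\tilde f\|\leq\delta_nt$ and $\sigma_A(\tilde f)\leq(1+\delta_n)^2t^2$;
\item[(iii)] $\lambda(v^n)\to\lambda(A)$.
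\end{enumerate}
If $A=A_g$ for a system $g$ with $k$ inputs, we can take $v^n\to g$ in $L^2(\Omega)$.
\end{proposition}
\begin{proof}
Fix $\eps$ and take $G^n$ from Lemma \ref{lem:lam}. For large $n$, every element of $\mathcal S(G^n)$ is at $L^2$ distance less than $\eps$ from $\{u\in H^1(\Omega):\sigma_A(u)\leq(1+\eps)^2\}$. Otherwise, since $C_\eps$ does not depend on $n$, a sequence of counterexamples of mean zero would have a subsequence converging weakly in $H^1$ and strongly in $L^2$. This would contradict \eqref{eq:lsc}.

Choose such an $n$ for which also $\|A_n-A\|_*\leq\eps$ and the balls of $G^n$ cover $\Omega$ up to measure $\eps^2$. In the last case of the statement, require also $\|G^n-g\|\leq\eps$. Proposition \ref{prop:core} gives a system $v$ with $\|v-G^n\|\leq C\eps$, and hence $\|1_\Omega A_v-A\|_*\leq C\eps$. By homogeneity, it satisfies (ii) with $2\eps$ in place of $\delta_n$.

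Now let $\eps$ run through a sequence tending to zero, and call the resulting systems $v^n$. The uniformly bounded matrices $A_{v^n}$ converge weakly-$*$ to $A$ on $\Omega$, which gives (i). From (i) we get $\limsup\lambda(v^n)\leq\lambda(A)$. If $\lambda(A)>0$, then (ii) gives
\[
\Var_\Omega(f)^{1/2}\leq\big(\delta_n+(1+\delta_n)\lambda(A)^{-1/2}\big)\,\sigma_{v^n}(f)^{1/2}
\]
for all $f\in WH^1_{v^n}(\Omega)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:forms} to $A=A_g$. This gives (a), and also (c) because the fields are uniformly bounded on $\Omega$.

For (b), write $R_n$ and $R$ for the resolvents. If norm convergence fails, then along a subsequence there are unit vectors $\phi_n\rightharpoonup\phi$ with $\|(R_n-R)\phi_n\|\geq c>0$. Since $R$ is compact, $R\phi_n\to R\phi$. The function $u_n=R_n\phi_n$ minimizes
\[
\mathcal J_n(u)=\sigma_{v^n}(u)+\|u\|^2-2\langle\phi_n,u\rangle ,
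\]
and $\sigma_{v^n}(u_n)+\|u_n\|^2\leq1$. Property (ii) gives $\tilde u_n\in H^1(\Omega)$ with $\|u_n-\tilde u_n\|\to0$ and $\sigma_g(\tilde u_n)\leq\sigma_{v^n}(u_n)+o(1)$. The embedding of $WH^1_g(\Omega)$ in $L^2(\Omega)$ is compact, so a subsequence of $u_n$ converges in $L^2$ to some $u$. Define $\mathcal J$ like $\mathcal J_n$, with $g$ and $\phi$. Lower semicontinuity of $\sigma_g$ and property (i) give
\[
\mathcal J(u)\leq\liminf_n\mathcal J_n(u_n)\leq\lim_n\mathcal J_n(f)=\mathcal J(f)\qquad\text{for all }f\in H^1(\Omega).
\]
By Lemma \ref{lem:dense}, $u$ minimizes $\mathcal J$. So $u=R\phi$, a contradiction. If $\lambda(g)>0$, then on $L^2_\perp(\Omega)$ the operator $R$ has norm less than one and $-\Delta_g^{-1}=R(I-R)^{-1}$. The same formula holds for $v^n$ when $n$ is large, so the inverses converge in norm.

For the converse, let $v^n$ be any systems with $k$ inputs and speed at most one for which $R_n\to R$ strongly. The matrices $A_{v^n}$ take values in $\mathcal K$. A subsequence converges weakly-$*$ to some $\bar A:\Omega\to\mathcal K$. For $f\in C_c^\infty(\Omega)$ and $\phi=(I-\Delta_g)f$, we have
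\[
\sigma_{v^n}(f)+\|f\|^2\geq2\langle\phi,f\rangle-\langle\phi,R_n\phi\rangle\longrightarrow\sigma_g(f)+\|f\|^2 .
\]
Thus $\sigma_g(f)\leq\sigma_{\bar A}(f)$. Add these inequalities for $f=\psi\cos(t\nu\cdot x)$ and $f=\psi\sin(t\nu\cdot x)$, divide by $t^2$, and let $t\to\infty$. As $\psi\in C_c^\infty(\Omega)$ and $\nu\in\Rd$ are arbitrary, $A_g\leq\bar A$ almost everywhere. This implies \eqref{eq:cond}.
\end{proof}

\section{Proofs of the results on the spectral gap}

Both proofs use the following observation. Suppose that $\lambda(g)>0$ and that $g(x)$ has rank $d$ at some $x\in\Omega$. Then $\Reach_g(x)$ contains a ball, so it has full measure by Theorem \ref{thm:known}.

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Suppose $\tr A_g\leq k$ on the unit ball. Testing with the coordinate functions and summing gives
\begin{equation}\label{eq:upper}
\lambda(g)\,\frac{d}{d+2}\,|\Omega|=\lambda(g)\int_\Omega|x|^2\,dx\leq\int_\Omega\tr A_g\,dx\leq k|\Omega| .
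\end{equation}
This is the upper bound in (a). For its sharpness consider
\[
A(x)=\frac kd\Big(I-xx^T+\frac{|x|^2I-xx^T}{d-1}\Big).
\]
Its radial eigenvalue is $\frac kd(1-|x|^2)$. Its tangential eigenvalues are $\frac kd\big(1+\frac{|x|^2}{d-1}\big)\leq\frac k{d-1}\leq1$. Its trace is $k$. So $A$ takes values in $\mathcal K$. By Proposition \ref{prop:forms}, it suffices to show that $\lambda(A)=k(d+2)/d$.

Let $\mathcal L_1=-\dv\big((I-xx^T)\nabla\big)$ and $\mathcal L_2=-\dv\big((|x|^2I-xx^T)\nabla\big)$. Both coefficient matrices are nonnegative on the ball and annihilate the normal on the sphere. Hence both operators are symmetric and nonnegative on polynomials. They do not raise the degree, so they preserve the space $\mathcal P_n$ of polynomials of degree at most $n$ that are orthogonal to all polynomials of lower degree.

On a homogeneous polynomial $u$ of degree $n$ we have $\mathcal L_1u=n(n+d)u-\Delta u$. Thus $\mathcal L_1=n(n+d)$ on $\mathcal P_n$. Also $\mathcal L_2=d-1$ on $\mathcal P_1$. So $\mathcal L_1+\mathcal L_2/(d-1)$ equals $d+2$ on $\mathcal P_1$ and is at least $2(d+2)$ on $\mathcal P_n$ for $n\geq2$. Polynomials are dense in $H^1(\Omega)$, and (a) follows.

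If $\lambda(g)>(d-1)(d+2)/d$, then \eqref{eq:upper} shows that $\tr A_g(x)>d-1$ at some point. Since $A_g\leq I$, the matrix $g(x)$ has rank $d$, and the observation above applies. The constant is optimal by (a) with $k=d-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Suppose that $g$ has rank at most one everywhere and that $\lambda(g)>0$. On the nonempty open set $U=\{x\in\Omega:g(x)\neq0\}$, the fields span a smooth foliation by curves. A trajectory that starts in $U$ stays in one leaf. Fix a relatively compact flow box with coordinates $(t,z)$, where $|t|<2$ and $z$ is near $0$ in $\R^{d-1}$. In it each $g_i$ is a bounded multiple of $\partial_t$. For small $\delta$, cut the leaves along the disc $T=\{t=0,\ |z|\leq\delta\}$, and call the leaves of $U\setminus T$ \emph{segments}. Let $E_c$ be the union of the segments that meet
\[
\{0<|t|<2,\ |z|<\delta,\ z_1<c\}.
\]
The sets $E_c$ are open and increase with $c$, and $E_{-\delta}$ is empty.

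The leaves through a $(d-2)$-dimensional submanifold of $\{t=0\}$ form a null set, since they are covered by countably many hypersurfaces. By Theorem \ref{thm:known}, almost every point of $\Omega$ lies on a leaf that meets $T$. Discarding $T$ and the leaves through its rim, we see that $E_\delta$ has full measure.

We have $E_c=\bigcup_{c'<c}E_{c'}$. A segment has at most two ends on $T$, so $\big(\bigcap_{c'>c}E_{c'}\big)\setminus E_c$ is contained in the union of the leaves through $\{t=0,\ z_1=c\}$, which is null. Hence $|E_c|$ is continuous in $c$. Choose $c$ with $|E_c|=|\Omega|/2$.

Put $\psi=1-\psi_1(t)\psi_2(z/\delta)$, extended by $1$ outside the flow box. Here $\psi_1\in C_c^\infty(-2,2)$ equals $1$ near $0$, and $\psi_2\in C_c^\infty(\R^{d-1})$ equals $1$ near the closed unit ball. The function $f=\psi1_{E_c}$ is smooth along every integral curve of $g_i$, with derivative $1_{E_c}X_i\psi$. This is also its weak derivative. Indeed, integrate the difference quotients along the flow against a test function, and pass to the limit once by dominated convergence and once after changing variables.

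The function $X_i\psi$ is bounded independently of $\delta$, and $\psi=1$ outside a set of measure $O(\delta^{d-1})$. So $\sigma_g(f)\to0$ and $\Var_\Omega(f)\to|\Omega|/4$ as $\delta\to0$. This contradicts $\lambda(g)>0$.

If $d=2$ and $\lambda(g)>0$, it follows that $g$ has rank two somewhere, and the observation above applies.
\end{proof}

\begin{remark}
\textbf{(The case $p=\infty$)}
Theorem \ref{thm:main}(c) cannot hold with $p=\infty$ when $g$ is bracket generating. In that case some map $(t_1,\dots,t_d)\mapsto e^{t_dg_{i_d}}\circ\dots\circ e^{t_1g_{i_1}}(x)$ is a local diffeomorphism at a small value of $t$. By Gronwall's inequality, a uniformly small change of the fields gives a uniformly small change of this map. By Brouwer degree, its image still contains a ball. So no holonomic system is uniformly close to $g$.
\end{remark}

\begin{remark}
\textbf{(Transport of densities)}
When $\lambda(g)>0$, the systems $v^n$ have invertible sub-Laplacians for large $n$. The Moser type construction of \cite{KL} and \cite[Theorem 1.2]{E24} then steers their continuity equations exactly, in the weak sense, between any two $L^2$ probability densities that are bounded below by a positive constant. So exact controllability of such densities can hold in a three-dimensional ball, with two inputs, although almost no two points are joined by a trajectory.
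\end{remark}

\end{document}
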